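# Run-Out Pricing of Cascading Upgrades and the Hook-Length Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** A guest who buys a room upgrade leaves a room behind, and that room can be sold as an upgrade to the tier below. We ask what becomes of Dynamic Run-Out Pricing (DROP) when such cascades are allowed, in a hotel with $L$ premium tiers, $N$ guests and one-step upgrades. The vacancies form a Young diagram, and we propose a policy, Hook-DROP, that replaces the inventory count in DROP by a ratio of hook lengths of this diagram.

For exponential valuations with a common scale and any fixed inventory, we express the optimal revenue through the hook-length formula, up to a vanishing error. Hook-DROP is within $O(1/N)$ of it. DROP, in contrast, loses a positive constant even with one vacant suite and two premium tiers.

We then consider smooth concave revenue curves, with $K$ vacancies in the top tier, none below, and $K/N$ below a threshold. We require either a tail condition, met by exponential and finite-mean Pareto valuations, or that $K/N$ be bounded away from zero. When the tiers have a common local price scale $s$, the optimal policy falls short of the fluid bound by $\tfrac s2L(L-K/N)\log K+O(s)$. Hook-DROP is within $O(s)$ of optimal, whereas for $L\ge2$ DROP loses $\Omega(s\sqrt K)$. With unequal scales, Hook-DROP attains the optimal logarithmic loss up to the ratio of the largest scale to the smallest and an additive term.

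## 1 Introduction

A seller of perishable capacity must weigh each sale against the sales that the same unit could still produce. Run-out pricing settles this trade-off with one ratio: with $k$ units and $n$ customers left, post the price that sells with probability $k/n$. Ekbatani (2026) studies this rule, under the name DROP, for hotels that sell upgrades at check-in. For exponential valuations and $K$ premium rooms, that paper shows that both DROP and the optimal policy earn $K\log N-K-\log K!+o(1)$ from $N$ guests.

An upgrade differs from an ordinary sale because the buyer gives something back. A guest who moves from a deluxe room to a suite frees the deluxe room, which can then be offered to a guest in a standard room. One vacant suite therefore supports a chain of sales, but these sales must occur in order. A suite sold late leaves little time to sell the room it frees.

This paper asks what should replace $k/n$ when vacated rooms are resold. The answer comes from the combinatorics of Young tableaux. The feasible orders in which to sell all remaining upgrades are the standard tableaux of a diagram determined by the vacancies. A good policy makes all these orders equally likely. The term $\log K!$ above turns out to be the sum of the logarithms of the hook lengths of a diagram with one row.

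### 1.1 Literature Review

Run-out pricing originates in the fluid model of Gallego and van Ryzin (1994), who also solve the single-product problem with exponential demand by a logarithmic transformation. We use the same transformation, which is a general feature of control problems with entropy costs (Todorov, 2009). Jasin (2014) proves logarithmic loss for re-solving the fluid model. Wang and Wang (2022) prove constant regret against the optimal policy, and a logarithmic gap to the fluid bound, when the fluid dual prices are strictly positive. Ao, Jiang and Simchi-Levi (2026) obtain logarithmic loss while allowing zero dual prices. Abdallah and Reed (2026) study a single product in large markets. In our problem the intermediate resources may start empty and are created by sales, so the fluid path can run along the boundary of the state space for the whole season.

The work closest to ours is Ekbatani (2026), which is the case $L=1$. Among papers with several tiers, Jaillet et al. (2024) price upgrades offered to arriving booking requests and prove logarithmic regret. One-step upgrading appears in Shumsky and Zhang (2009). Other upgrade mechanisms are studied by Gallego and Stefanescu (2009), Yılmaz et al. (2017) and Cui et al. (2018). Chains of vacancies go back to White (1970). We are not aware of an earlier closed form, sharp loss constant or constant-regret policy for pricing such chains.

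Replenishment is known to hurt re-solving. For an online knapsack with exogenous replenishment and discrete arrivals, Ao et al. (2024) show that re-solving heuristics can lose $\Omega(\sqrt T)$ over $T$ periods, while safety buffers give $O(\log^2T)$ regret; see also Chen et al. (2026). Here the seller controls replenishment through prices, and several buffers interact.

The underlying probabilistic objects are classical. The hook-length formula is due to Frame, Robinson and Thrall (1954). Removing corners with the probabilities used below is how Greene, Nijenhuis and Wilf (1979) sample a uniform tableau. The Vandermonde determinant as a harmonic function for non-colliding walks is familiar from Dyson (1962) and König, O'Connell and Roch (2002). Our contribution is to show that these objects solve the pricing problem, including for demand to which the logarithmic transformation does not apply.

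### 1.2 Main Contributions and Insights

1. **A run-out rule for cascades.** Hook-DROP computes its target sale probabilities from the vacancies and the number of remaining guests in $O(L^2)$ operations. It sells a tier faster when the tier below is short of vacancies.

2. **A hook-length formula for revenue.** For exponential valuations with a common scale, we determine the optimal revenue up to $O(m/N)$, where $m\le cN$ is the number of upgrades that can still be sold. Hook-DROP attains it to the same accuracy (Theorem 1).

3. **The sharp cost of a cascade.** Start with scarce vacancies in the top tier only. Under the regularity conditions of Section 4 and equal price scales, we find the exact coefficient of the logarithmic loss, which is quadratic in the number of tiers. Hook-DROP has regret bounded by a constant multiple of the price scale (Theorem 2).

4. **The failure of re-solving.** In the same setting, DROP loses at least order $\sqrt K$ in units of that scale (Theorem 3).

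### 1.3 Paper Organization

Section 2 presents the model and the policy. Section 3 treats exponential demand, and Section 4 treats general demand. The main text describes the arguments, and Appendix A contains the complete proofs.

## 2 Preliminaries

A hotel has room tiers $0,1,\dots,L$, and $N$ guests check in one at a time. Independently of the others, a guest is of class $i\in\{1,\dots,L\}$ with probability $\pi_i>0$, where $\sum_i\pi_i\le1$. Any other guest is ineligible. A class-$i$ guest holds a room in tier $i-1$ and has an independent willingness-to-pay for tier $i$, with continuous distribution $F_i$ on $[0,\infty)$. The seller observes the class and posts a price.

Let $k_i$ be the number of vacancies in tier $i$. A sale in tier $i$ requires $k_i\ge1$. It lowers $k_i$ by one and, if $i\ge2$, raises $k_{i-1}$ by one. Unsold vacancies have no value. Define
$$\lambda_i=k_i+k_{i+1}+\dots+k_L ,$$
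the number of upgrades into tier $i$ that can still be sold. Then $\lambda_1\ge\dots\ge\lambda_L\ge0$ is a partition, which we draw as a Young diagram with $|\lambda|=\sum_i\lambda_i$ boxes. A sale in tier $i$ replaces $\lambda$ by $\lambda-e_i$, and it is feasible exactly when $\lambda-e_i$ is again a partition.

Let $\bar q_i(z)$ be the largest price $p$ with $1-F_i(p)=z$. Choosing a price amounts to choosing the probability $y_i\in[0,\pi_i]$ of a tier-$i$ sale in the current period. The expected revenue from that tier is $r_i(y_i)$, where $r_i(y)=y\,\bar q_i(y/\pi_i)$ and $r_i(0)=0$. The optimal revenue with $n$ guests left satisfies $V(\lambda,0)=0$ and
$$V(\lambda,n)=\sup_y\Big\{\sum_i\big[r_i(y_i)+y_iV(\lambda-e_i,n-1)\big]+\Big(1-\sum_iy_i\Big)V(\lambda,n-1)\Big\},\tag{1}$$
with $y_i=0$ whenever $k_i=0$.

The fluid relaxation maximizes $n\sum_ir_i(y_i)$ subject to $ny_i\le\lambda_i$. When inventory is scarce, its solution is $y_i=\lambda_i/n$. Accordingly, **DROP** sets $y_i=\min(\lambda_i/n,\pi_i)$ in every tier that has a vacancy. We write $D(\lambda,n)$ for its revenue.

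To define our policy, recall that the *hook length* of a box is one plus the number of boxes to its right in its row or below it in its column. Let $h(\lambda)$ be the product of all hook lengths. Let $f^\lambda$ be the number of ways to empty $\lambda$ by feasible sales, that is, the number of standard tableaux of shape $\lambda$. With $\ell_i=\lambda_i+L-i$ and $\Delta(\ell)=\prod_{i<j}(\ell_i-\ell_j)$, the hook-length formula (Stanley, 1999, §7.21) states that
$$f^\lambda=\frac{|\lambda|!}{h(\lambda)},\qquad h(\lambda)=\frac{\prod_i\ell_i!}{\Delta(\ell)}.\tag{2}$$

**Definition 1.** In state $(\lambda,n)$, **Hook-DROP** sets $y_i=\min(u_i(\lambda)/n,\pi_i)$, where
$$u_i(\lambda)=\ell_i\prod_{j\ne i}\Big(1-\frac1{\ell_i-\ell_j}\Big).\tag{3}$$
We write $H(\lambda,n)$ for its revenue.

If $k_i=0$, then $u_i=0$, so the policy is feasible. Otherwise (2) gives
$$u_i(\lambda)=\frac{h(\lambda)}{h(\lambda-e_i)}=|\lambda|\,\frac{f^{\lambda-e_i}}{f^\lambda}.\tag{4}$$
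Since $f^\lambda$ is the sum of $f^{\lambda-e_i}$ over feasible $i$, we have $\sum_iu_i(\lambda)=|\lambda|$.

**Example.** For $L=1$, Hook-DROP is DROP. With $k_1$ vacant deluxe rooms and $k_2$ vacant suites,
$$u_1=(k_1+k_2+1)\frac{k_1}{k_1+1},\qquad u_2=k_2\,\frac{k_1+2}{k_1+1}.$$
When no deluxe room is vacant, suites are sold at twice the run-out rate.

Call the process with the uncapped probabilities $y_i=u_i/n$ the *ideal process*. It is defined whenever $|\lambda|\le N$. We label each period by the number $n$ of guests remaining at its start.

**Lemma 1.** *In the ideal process started from $(\lambda,N)$, the set $S$ of periods with a sale is a uniform $|\lambda|$-subset of $\{1,\dots,N\}$. The sequence of tiers sold is uniform over the $f^\lambda$ feasible orders and is independent of $S$. Moreover,*
$$\mathbb E\sum_{n,i}y_{n,i}\log\frac1{y_{n,i}}=\frac{|\lambda|}N\log N!-\log h(\lambda).\tag{5}$$

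The cap in Definition 1 rarely matters. Fix $0<y_0<\min_i\pi_i$, and say that an *overflow* occurs in state $(\mu,n)$ if $|\mu|>y_0n$. Let $R$ be the value of $|\mu|$ at the first overflow, and let $R=0$ if there is none.

**Lemma 2.** *Hook-DROP coincides with the ideal process before the first overflow. If $\rho=e|\lambda|/(y_0N)\le\frac12$, then $\mathbb ER\le4\rho$.*

## 3 Asymptotic Optimality under Exponential Demand

Table 1 summarizes the comparison developed in this section and the next.

| Policy | Gap to $V$: one vacant top-tier room, exponential demand | Gap to the fluid bound: setting of Theorem 2, equal scales $s$ |
|---|---|---|
| DROP | $\binom L2-\log L!+o(1)$ | at least $cs\sqrt K$ |
| Hook-DROP | $O(1/N)$ | $\frac s2L(L-K/N)\log K+O(s)$ |
| Optimal | $0$ | $\frac s2L(L-K/N)\log K+O(s)$ |

*Table 1. Revenue gaps with $L\ge2$ premium tiers.*

**Definition 2.** Demand is *exponential with a common scale* if $1-F_i(p)=\min(1,c_ie^{-p})$ for constants $c_i\ge1$. We put $w_i=\pi_ic_i$, so that $r_i(y)=y\log(w_i/y)$.

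Define
$$\Psi(\lambda,N)=\frac{|\lambda|}N\log N!+\sum_i\lambda_i\log w_i-\log h(\lambda).$$

**Theorem 1.** *Suppose demand is exponential with a common scale. There are $c,C>0$, depending only on $L$ and the $\pi_i,c_i$, such that whenever $|\lambda|\le cN$,*
$$|V(\lambda,N)-\Psi(\lambda,N)|\le C\frac{|\lambda|}N,\qquad 0\le V(\lambda,N)-H(\lambda,N)\le C\frac{|\lambda|}N .$$
*In particular, for fixed $\lambda$,*
$$V(\lambda,N)=|\lambda|(\log N-1)+\sum_i\lambda_i\log w_i-\sum_{\square\in\lambda}\log\operatorname{hook}(\square)+O\Big(\frac{\log N}N\Big).$$

Since $H\le V$, the theorem follows from two one-sided bounds and Stirling's formula.

**Proposition 1.** *Under the hypotheses of Theorem 1, $H(\lambda,N)\ge\Psi(\lambda,N)-C|\lambda|/N$.*

**Proposition 2.** *Under the hypotheses of Theorem 1, $V(\lambda,N)\le\Psi(\lambda,N)+C|\lambda|/N$.*

The first bound holds because $\Psi$ is exactly the revenue of the ideal process. For the second, we build a supersolution of (1) from a generating function of partial selling orders.

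Prices converge as well. For fixed $\lambda$ and large $n$, the optimal price in a tier with a vacancy is $1+V(\lambda,n-1)-V(\lambda-e_i,n-1)$. By Theorem 1 and (4), this equals $\log(w_in/u_i(\lambda))+o(1)$, and $\log(w_in/u_i(\lambda))$ is the Hook-DROP price.

### 3.1 A Single Vacant Suite

The vanishing regret of DROP is lost as soon as a second premium tier is added.

**Proposition 3.** *Suppose demand is exponential with a common scale and the only vacancy is one room in tier $L$. Then*
$$\lim_{N\to\infty}\big[V(\lambda,N)-D(\lambda,N)\big]=\binom L2-\log L!,$$
*which is positive for $L\ge2$.*

When the vacancy is in tier $j$, DROP sells it with probability $1/n$, as if nothing else depended on that sale. Hook-DROP uses $j/n$, which accounts for the sales waiting behind it.

## 4 The Cost of a Cascade under General Demand

We now let the inventory grow. Throughout this section $L\ge2$, tier $L$ has $K\ge1$ vacancies, and the other tiers have none. Thus $\lambda=(K,\dots,K)$. Put $x=K/N$.

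**Assumption 1.** Each $r_i$ is continuous and concave on $[0,\pi_i]$. There are $0<y_0<\min_i\pi_i$ and $\gamma>0$ such that, on $(0,y_0]$, each $r_i$ is three times continuously differentiable and
$$r_i'(y)>0,\qquad s_i(y):=-y\,r_i''(y)>0,\qquad |y\,s_i'(y)|\le\gamma\,s_i(y).$$

We call $s_i(x)$ the *price scale* of tier $i$. For the demand of Definition 2 it equals $1$. For Pareto valuations with shape $\beta>1$ it is a constant multiple of the run-out price, and we may take $\gamma=1/\beta$. For uniform valuations on $[0,1]$ it is proportional to $x$, and $\gamma=1$.

**Assumption 2.** We have $x\le y_0/(2eL)$. In addition, either $\gamma<1$, or $x\ge x_0$ for a fixed $x_0>0$.

When $\gamma<1$, our bounds are therefore uniform from the large-market regime $K\ll N$ up to inventory proportional to $N$. Constants $c,C>0$ below depend only on $L$, the $\pi_i$ and $F_i$, $y_0$, $\gamma$ and, if it is used, $x_0$. Define
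$$\Phi=N\sum_ir_i(x),\qquad \Gamma=\frac{L(L-x)}2,\qquad s_{\min}=\min_is_i(x),\qquad s_{\max}=\max_is_i(x).$$

**Theorem 2.** *Under Assumptions 1 and 2,*
$$s_{\min}(\Gamma\log K-C)\le\Phi-V(\lambda,N)\le\Phi-H(\lambda,N)\le s_{\max}(\Gamma\log K+C).$$
*In particular, if all price scales $s_i(x)$ equal $s$, as they do for identical tiers, then*
$$V(\lambda,N)=\Phi-s\,\Gamma\log K+O(s),\qquad 0\le V(\lambda,N)-H(\lambda,N)\le2Cs .$$

The starting point is an identity for the loss. Let
$$B_i(y)=r_i(x)+r_i'(x)(y-x)-r_i(y)\ge0 .$$
The expected number of tier-$i$ sales is $K-\mathbb E\lambda_i^{\rm end}$, where $\lambda^{\rm end}$ is the final state. Hence every policy satisfies
$$\Phi-\text{Revenue}=\mathbb E\Big[\sum_{n,i}B_i(y_{n,i})+\sum_ir_i'(x)\lambda_i^{\rm end}\Big].\tag{6}$$
All terms on the right are nonnegative. Theorem 2 is the combination of the next two propositions, both under Assumptions 1 and 2.

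**Proposition 4.** $\Phi-H(\lambda,N)\le s_{\max}(\Gamma\log K+C)$.

**Proposition 5.** $\Phi-V(\lambda,N)\ge s_{\min}(\Gamma\log K-C)$.

To second order, $B_i$ is $s_i(x)$ times its counterpart for exponential demand, whose total under the ideal process is given by (5). For Proposition 4, we show that the third-order errors have a bounded sum, because a random tableau is seldom close to having equal rows. For Proposition 5, we must control these errors under every policy. We do so by perturbing the logarithm of the Vandermonde determinant into a strict subsolution for the loss.

The proof also explains the coefficient $\Gamma=\frac12L(1-x)+\binom L2$. The first part comes from the variance of sales in each tier. The second comes from the order constraint, and it has one unit for every pair of tiers, adjacent or not.

### 4.1 DROP under General Demand

**Theorem 3.** *Under Assumptions 1 and 2, $\Phi-D(\lambda,N)\ge c\,s_{L-1}(x)\sqrt K$. Hence, if all price scales equal $s$,*
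$$V(\lambda,N)-D(\lambda,N)\ge s\big(c\sqrt K-\Gamma\log K-C\big).$$

The fluid model sees no reason to hold intermediate vacancies, so DROP misses order $\sqrt K$ sales for lack of a room. Hook-DROP deliberately builds up vacancies. By estimate (9) in the appendix, halfway through the sales of the ideal process each intermediate tier typically holds order $\sqrt K$ of them.

## 5 Conclusion

Reselling vacated rooms changes the run-out rule. The inventory count is replaced by a ratio of hook products, which favours sales that make other sales possible. The resulting policy has vanishing regret for exponential demand with a common scale and fixed inventory. In the setting of Section 4 with equal price scales, its regret is bounded in units of that scale.

Two questions remain open. With unequal price scales, Theorem 2 places the logarithmic coefficient between $s_{\min}\Gamma$ and $s_{\max}\Gamma$, but does not identify it or give constant regret. Our results also do not cover guests who may skip tiers.

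## Appendix A Proofs

We use *Hoeffding's comparison* (Hoeffding, 1963, Theorem 4): the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. The constants $c,C$ may change from line to line.

### A.1 Proofs of Section 2

**Proof of Lemma 1.** In state $(\mu,n)$ a sale occurs with probability $|\mu|/n$. This is the sequential rule for drawing a uniform subset. Given a sale, tier $i$ is chosen with probability $f^{\mu-e_i}/f^\mu$, whatever $n$ is. These probabilities telescope to $1/f^\lambda$ along every feasible order, which proves uniformity and independence.

The left side of (5) is the expected sum of $\log(n/u_i)$ over the sales made. By (4), the product of the $u_i$ along any order is $h(\lambda)$. Each period lies in $S$ with probability $|\lambda|/N$, and (5) follows. ∎

**Proof of Lemma 2.** Before an overflow, $u_i(\mu)/n\le|\mu|/n\le y_0<\pi_i$, so the cap is inactive. If $R=j\ge1$, then $S$ has at least $j$ elements not exceeding $j/y_0$. A given $j$-set lies in $S$ with probability at most $(|\lambda|/N)^j$. Therefore
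$$\mathbb P(R=j)\le\binom{\lfloor j/y_0\rfloor}j\Big(\frac{|\lambda|}N\Big)^j\le\rho^j,$$
and $\mathbb ER\le\rho/(1-\rho)^2\le4\rho$. ∎

### A.2 Proofs of Section 3

**Proof of Proposition 1.** Take $y_0=\frac12\min_i\pi_i$. Credit the ideal process with $\sum_iy_i\log(w_i/y_i)$ in every period. By Lemma 1, its expected total is $\Psi(\lambda,N)$.

At the first overflow fewer than $R/y_0$ periods remain, and each contributes at most $\sum_iw_i/e$. Hook-DROP earns the same as the ideal process before that time and a nonnegative amount afterwards. Thus $H\ge\Psi-C\,\mathbb ER$, and Lemma 2 applies. ∎

**Proof of Proposition 2.** For partitions $\mu\subseteq\lambda$, let $f^{\lambda/\mu}$ count the feasible sequences of sales leading from $\lambda$ to $\mu$. Define
$$Z(\lambda,t)=\sum_{\mu\subseteq\lambda}f^{\lambda/\mu}\,\frac{(t/e)^{|\lambda|-|\mu|}}{(|\lambda|-|\mu|)!}\prod_iw_i^{\lambda_i-\mu_i}\ \ge1 .$$
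Splitting according to the first sale gives
$$\partial_tZ(\lambda,t)=\sum_{i:\,k_i>0}\frac{w_i}e\,Z(\lambda-e_i,t).$$

Let $t_0=1$ and $t_{n+1}=t_ne^{1/t_n}$. We claim that $V(\lambda,n)\le\log Z(\lambda,t_n)$ for all $\lambda$. This is clear for $n=0$. Assume it for $n$, insert it in (1), and use $\sup_{y\ge0}y\log(A/y)=A/e$. With $t=t_n$,
$$V(\lambda,n+1)\le\log Z(\lambda,t)+\sum_{i:\,k_i>0}\frac{w_iZ(\lambda-e_i,t)}{eZ(\lambda,t)}=\log Z(\lambda,t)+\partial_t\log Z(\lambda,t).$$
Since $Z$ is a polynomial in $t$ with nonnegative coefficients, $\log Z$ is convex in $\log t$. Increasing $\log t$ by $1/t$ therefore increases $\log Z$ by at least $\partial_t\log Z$. This proves the claim.

We have $t_n\ge n+1$ and $t_{n+1}\le t_n+1+\frac1{2t_n}+\frac1{t_n^2}$. Hence $t_N\le N+\frac12\log N+C$. By Stirling's formula,
$$\log(t_N/e)\le\frac{\log N!}N+\frac CN .$$

Finally, put $m=|\lambda|$ and $w_*=\min_iw_i$. Since $\sum_{|\mu|=j}f^{\lambda/\mu}\le f^\lambda$, grouping the terms of $Z$ by $j=|\mu|$ gives
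$$Z(\lambda,t_N)\le\frac{(t_N/e)^m\prod_iw_i^{\lambda_i}}{h(\lambda)}\sum_{j\ge0}\Big(\frac{em}{w_*N}\Big)^j .$$
For $m\le cN$ the logarithm of the last sum is at most $Cm/N$. ∎

**Proof of Proposition 3.** Let $D_j(n)$ be the revenue of DROP when the only vacancy is one room in tier $j$, and let $D_0=0$. For $n\ge1/\min_i\pi_i$,
$$nD_j(n)=(n-1)D_j(n-1)+\log(w_jn)+D_{j-1}(n-1).$$
Summing over $n$ and inducting on $j$ yields $D_j(n)=j\log n+a_j+o(1)$, where $a_0=0$ and $a_j=a_{j-1}+\log w_j-j$. So $a_L=\sum_i\log w_i-L(L+1)/2$.

The diagram is a column with $h(\lambda)=L!$. Theorem 1 gives $V=L\log N-L+\sum_i\log w_i-\log L!+o(1)$, and subtracting proves the limit. It is positive for $L\ge2$ because $\log j<j-1$ for $j\ge2$. ∎

### A.3 Proofs of Section 4

Assumptions 1 and 2 are in force. Write $s_i=s_i(x)$, $M=LK$ and $\nu=\binom L2$. For $v\ge0$, let
$$\eta(v)=v\log v-v+1,\qquad\psi(v)=\min(|v-1|^3,1)+v^{1+\gamma}\mathbf 1_{\{v>2\}} .$$
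Both functions are nonnegative.

**Lemma 3.** *The following hold for every $i$.*

1. *$cxs_i\le B_i(0)\le Cxs_i$ and $cs_i\le r_i'(x)\le Cs_i/x$.*
2. *If $y=vx\le y_0$, then $B_i(y)\le xs_i[\eta(v)+C\psi(v)]$.*
3. *There is a constant $\theta_0>0$ such that $r_i'(x)\ge\theta_0s_{\min}$ and, for $|\theta|\le\theta_0$ and $y\in[0,\pi_i]$,*
$$B_i(y)/s_{\min}\ge\theta(y-x)-x\big(\theta^2/2+C|\theta|^3\big).$$

**Proof.** For $w\in(0,y_0]$, Assumption 1 gives $|\log(s_i(w)/s_i)|\le\gamma|\log(w/x)|$. For $y\le y_0$,
$$B_i(y)=\int_x^y(y-w)\frac{s_i(w)}w\,dw,\qquad x\,\eta(y/x)=\int_x^y\frac{y-w}w\,dw .$$

(1) We have $B_i(0)=\int_0^xs_i(w)\,dw$ and $r_i'(x)=r_i'(y_0)+\int_x^{y_0}s_i(w)\,dw/w$. Restricting these integrals to $[x/2,x]$ and $[x,2x]$ gives the lower bounds. If $x\ge x_0$, the upper bounds follow from compactness. If $\gamma<1$, then $B_i(0)\le xs_i/(1-\gamma)$ and $r_i'(x)\le C+s_i/x$, while $s_i\ge cx^\gamma\ge cx$.

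(2) For $v\in[\frac12,2]$, the two integrals give $|B_i(y)-xs_i\eta(v)|\le Cxs_i|v-1|^3$. For $v>2$, the first integral is at most $xs_iv^{1+\gamma}/\gamma$. For $v<\frac12$, use $B_i(y)\le B_i(0)$.

(3) The convex function $B_i/s_i$ vanishes at $x$ together with its derivative. Its second derivative at $vx$ is $(1+O(|v-1|))/x$ for $v\in[\frac12,2]$. For small $\theta$, it therefore has slope $\theta$ at a point with $v=1+\theta+O(\theta^2)$, where its value is $x(\theta^2/2+O(|\theta|^3))$. It lies above its tangent there, and $B_i/s_{\min}\ge B_i/s_i$. The bound on $r_i'(x)$ follows from (1). ∎

#### The loss of Hook-DROP

For $\mu\neq0$, let $U_i(\mu)=Lu_i(\mu)/|\mu|\in[0,L]$, and set $U_i(0)=1$. Let $\mu^{(m)}$ be the diagram of the ideal process when $m$ boxes remain.

**Lemma 4.** $\sum_{m=1}^M\mathbb E|U_i(\mu^{(m)})-1|^3\le C$.

**Proof.** Fix $m$. Put $\sigma^2=1+\min(m,M-m)$ and $J=K+L-1$, so that $LJ=M+2\nu$. For a diagram $\mu$ with $m$ boxes, write $\ell_j=\mu_j+L-j$, so that $\sum_j\ell_j=m+\nu$.

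By Lemma 1, $\mathbb P(\mu^{(m)}=\mu)=f^{\lambda/\mu}f^\mu/f^\lambda$. Rotating the complement of $\mu$ in the rectangle gives a diagram with shifted row lengths $J-\ell_L,\dots,J-\ell_1$, and $f^{\lambda/\mu}$ is its number of standard tableaux. Also
$$h(\lambda)=\prod_{j=0}^{L-1}\frac{(K+j)!}{j!}.\tag{7}$$
Applying (2) three times,
$$\mathbb P(\mu^{(m)}=\mu)=\frac{h(\lambda)}{J!^L}\cdot\frac{\binom{LJ}{m+\nu}}{\binom Mm}\cdot\frac{\prod_j\binom J{\ell_j}}{\binom{LJ}{m+\nu}}\cdot\Delta(\ell)^2.\tag{8}$$
The first factor is at most $K^{-\nu}$. The second is at most
$$\frac{CK^{2\nu}}{\big((m+1)(M-m+1)\big)^\nu}\le CK^\nu\sigma^{-2\nu}.$$

For the third factor, let $b$ be the mass function of the binomial distribution with $J$ trials and success probability $q=(m+\nu)/(LJ)$. Its mean is $\bar\ell=(m+\nu)/L$, and its variance lies between $c\sigma^2$ and $C\sigma^2$. By Stirling's formula, a binomial variable with parameters $LJ$ and $q$ equals its mean $m+\nu$ with probability at least $c/\sigma$. So the third factor is at most $C\sigma\prod_jb(\ell_j)$. Moreover,
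$$b(k)\le C\sigma^{-1}e^{-|k-\bar\ell|/\sigma}.$$
To see this, tilt $b$ exponentially by $\pm1/\sigma$. The centered moment generating function at these points is at most $\exp(Jq(1-q)/\sigma^2)\le C$. The tilted law is binomial with variance at least $c\sigma^2$, so its masses are at most $C/\sigma$.

Let $\kappa_j=\ell_j-\ell_{j+1}\ge1$ for $j<L$, so that $\kappa_j-1$ is the number of vacancies in tier $j$. Let $\kappa=\sum_j\kappa_j$. Then $\Delta(\ell)\le\kappa_j\kappa^{\nu-1}$ for each $j$, and $\sum_j|\ell_j-\bar\ell|\ge\kappa$. Hence (8) is at most
$$C\sigma^{-2\nu-L+1}\kappa_j^2\,\kappa^{2\nu-2}e^{-\kappa/\sigma}\le C\sigma^{-L-1}\kappa_j^2\,e^{-\kappa/(2\sigma)} .$$
The gaps determine $\mu$. Summing over the other $L-2$ gaps gives
$$\mathbb P(\kappa_j=k)\le C\sigma^{-3}k^2e^{-k/(2\sigma)}.\tag{9}$$
Thus $\mathbb E\kappa_j^3\le C\sigma^3$ and $\mathbb E\kappa_j^{-3}\le C\sigma^{-3}\log(2\sigma)$.

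By (3), $|U_i-1|\le C\big(\kappa/m+\sum_j1/\kappa_j\big)$. Since $\sigma^2\le2m$, we obtain $\mathbb E|U_i-1|^3\le C\sigma^{-3}\log(2\sigma)$. Each positive integer occurs as $\sigma^2$ at most twice, so the sum over $m$ is bounded. ∎

**Proof of Proposition 4.** We split (6) at the first overflow.

*Step 1: after an overflow.* From state $(\mu,n)$, the conditional expectation of the remaining terms of (6) equals $\sum_i[nB_i(0)+r_i'(x)\mu_i]$ minus the remaining expected revenue. At the first overflow, $n<R/y_0$, so by Lemma 3(1) this is at most $CRs_{\max}/x$. Lemma 2 gives $\mathbb ER\le Cx$, so the total contribution is at most $Cs_{\max}$. If there is no overflow, then $\lambda^{\rm end}=0$.

Before the first overflow we apply Lemma 3(2). As $\eta$ and $\psi$ are nonnegative, we may extend the sums over the whole ideal process. With $v_{n,i}=y_{n,i}/x$,
$$\frac{\Phi-H}{s_{\max}}\le x\,\mathbb E\sum_{n,i}\eta(v_{n,i})+Cx\,\mathbb E\sum_{n,i}\psi(v_{n,i})+C.\tag{10}$$

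*Step 2: the main term.* Since $\mathbb E\sum_{n,i}y_{n,i}=M=LNx$, identity (5) shows that the first term of (10) equals
$$-M\log x-\frac MN\log N!+\log h(\lambda).$$
Stirling's formula and (7) give
$$\log h(\lambda)=M\log K-M+\tfrac{L^2}2\log K+O(1),\qquad\tfrac MN\log N!=M\log N-M+\tfrac{Lx}2\log N+O(1).$$
Because $x\log(1/x)$ is bounded, the first term of (10) is $\Gamma\log K+O(1)$.

*Step 3: the error term.* In state $(\mu,n)$, put $t=nx$ and $W=|\mu|/(Lt)$. Then $v_{n,i}=U_i(\mu)W$, and $|\mu|$ is hypergeometric with mean $Lt$.

First consider periods with $t<1$. If $x\ge x_0$, there are boundedly many of them, and $v_{n,i}\le1/x_0$. If $\gamma<1$, then $\mathbb E|\mu|^{1+\gamma}\le\mathbb E|\mu|^2\le Ct$, so $\mathbb E\psi(v_{n,i})\le1+Ct^{-\gamma}$. In either case these periods contribute at most $C$ to (10).

Now consider $t\ge1$. Since $0\le U_i\le L$,
$$\psi(U_iW)\le C\big(|U_i-1|^3+|W-1|^3+|W-1|^{3+\gamma}\big).$$
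By Hoeffding's comparison and the standard bounds on binomial central moments, the last two terms have expectation $O(t^{-3/2})$. Their contribution is bounded, since $\sum_{n\ge1/x}x(nx)^{-3/2}\le C$.

For the first term, the number of periods spent with $m$ boxes is independent of $\mu^{(m)}$. Its mean is at most $(N+1)/(M+1)\le1/x$. So this term contributes at most a constant times the sum in Lemma 4. ∎

#### The loss of every policy

Put $a=1/(2L)$ and $\varphi(d)=\log d+d^{-a}$. For a constant $\omega\ge2$, to be chosen below, define
$$d_{ij}=\mu_i-\mu_j+\omega(j-i)\quad(i<j),\qquad g(\mu)=\sum_{i<j}\varphi(d_{ij}),\qquad d_*=\min_{i<j}d_{ij}.$$
We regard $g$ as a smooth function of a real vector. At every partition, $d_*\ge\omega$ and $g\ge0$. Also $\sum_i\partial_ig=0$. We write $\nabla^2$ for the Laplacian.

**Lemma 5.** *At every partition, $\ \frac12\big(\nabla^2g+|\nabla g|^2\big)\le-\frac1{4L}d_*^{-2-a}$.*

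**Proof.** The left side equals
$$\sum_{i<j}(\varphi''+\varphi'^2)(d_{ij})+\sum_{i<j<k}\big[\varphi'(d_{ij})\varphi'(d_{ik})+\varphi'(d_{ik})\varphi'(d_{jk})-\varphi'(d_{ij})\varphi'(d_{jk})\big].$$
For $d\ge1$,
$$(\varphi''+\varphi'^2)(d)=-a(1-a)d^{-2-a}+a^2d^{-2-2a}\le-a(1-2a)d^{-2-a}.$$

For a triple, write $d_1=d_{ij}$, $d_2=d_{jk}$ and $d_3=d_{ik}=d_1+d_2$. Let $b_l=1-ad_l^{-a}\in(0,1)$, so that $\varphi'(d_l)=b_l/d_l$. The bracket equals
$$\frac{b_1(b_3-b_2)}{d_1d_3}+\frac{b_2(b_3-b_1)}{d_2d_3}.$$
By the mean value theorem, $b_3-b_2\le a^2d_1d_2^{-1-a}$, and symmetrically for $b_3-b_1$. So the bracket is at most $a^2(d_1^{-2-a}+d_2^{-2-a})$.

Each pair lies in $L-2$ triples. The total is therefore at most $-a(1-La)\sum_{i<j}d_{ij}^{-2-a}$, and $a(1-La)=1/(4L)$. ∎

**Proof of Proposition 5.** Fix any policy. In state $(\mu,n)$, put $t=nx$ and $z=\mu-t(1,\dots,1)$. Each period lowers $t$ by $x$. Let $T(t)=t+t^{9/10}$, and define
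$$G(\mu,t)=\frac{|z|^2}{2T(t)}-g(\mu)+\Gamma\log t ,$$
where $|z|$ is the Euclidean norm.

Stop the process at the first state with $t\le t_*$ or $|z|>t^{3/5}$. Here $t_*$ is a large constant. We may assume $K>t_*$, since otherwise the claim follows from $\Phi\ge V$. Until $\omega$ is fixed in Step 2, no constant depends on it.

*Step 1: one period before stopping.* Write $T=T(t)$ and $T_1=T(t-x)$, so that $x\le T-T_1\le2x$. Define
$$\delta_i=G(\mu-e_i,t-x)-G(\mu,t-x)=\frac{\frac12-z_i-x}{T_1}+g(\mu)-g(\mu-e_i).$$
This is defined even if $\mu-e_i$ is not a partition. On the segment from $\mu$ to $\mu-e_i$, the derivatives of $g$ of order $j\le3$ are $O(d_*^{-j})$. Hence
$$\delta=\nabla g-z/T+O(d_*^{-2}+t^{-1}),\qquad|\delta|\le C(d_*^{-1}+t^{-2/5}).\tag{11}$$
For large $\omega$ and $t_*$, we have $|\delta|\le\theta_0$.

Let $y$ be the policy's choice, and let
$$A=\sum_i\frac{B_i(y_i)}{s_{\min}}+\mathbb E[G(\text{next state})\mid\text{past}]-G(\mu,t).$$
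The conditional expectation equals $G(\mu,t-x)+\sum_iy_i\delta_i$. Lemma 3(3) with $\theta=-\delta_i$ gives
$$A\ge G(\mu,t-x)-G(\mu,t)+x\sum_i\delta_i-x\sum_i\big(\delta_i^2/2+C|\delta_i|^3\big).\tag{12}$$
Expanding the square and using $\sum_i\partial_ig=0$, the first three terms on the right sum to
$$\frac{|z|^2}2\Big(\frac1{T_1}-\frac1T\Big)+\frac{xL(1-x)}{2T_1}+\Gamma\log\Big(1-\frac xt\Big)-\frac x2\nabla^2g+O(xd_*^{-3}).$$
Here $1/T_1-1/T\ge x/T^2$. By (11), the last sum in (12) is at most
$$\tfrac12|\nabla g-z/T|^2+C(d_*^{-3}+t^{-6/5}).$$
The terms $|z|^2/(2T^2)$ cancel, and we obtain
$$\frac Ax\ge-\frac12\big(\nabla^2g+|\nabla g|^2\big)+\frac{z\cdot\nabla g+\frac12L(1-x)}T-\frac\Gamma t-C(d_*^{-3}+t^{-6/5}).\tag{13}$$

*Step 2: absorbing the errors.* Fix $\omega$ so large that Step 1 applies and the term $Cd_*^{-3}$ in (13) is at most $d_*^{-2-a}/(8L)$. Next,
$$z\cdot\nabla g=\sum_{i<j}\Big(1-\frac{\omega(j-i)}{d_{ij}}\Big)\big(1-ad_{ij}^{-a}\big)\ge\nu-Cd_*^{-a}.$$
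We have $\nu+\frac12L(1-x)=\Gamma$ and $1/t-1/T\le t^{-11/10}$. Lemma 5 therefore gives
$$\frac Ax\ge\frac{d_*^{-2-a}}{8L}-C\frac{d_*^{-a}}t-Ct^{-11/10}.$$
If $d_*^2\le t/(8LC)$, the first term dominates the second. Otherwise the second is $O(t^{-1-a/2})$. So $A\ge-Cxt^{-1-\varepsilon}$ with $\varepsilon=1/(10L)$. The sum of $xt^{-1-\varepsilon}$ over all periods with $t>t_*$ is bounded.

*Step 3: the loss after stopping.* Let $Q\ge0$ be the conditional expectation of the terms of (6) that remain at the stopping state, divided by $s_{\min}$. We claim that $Q\ge G-C$ there.

One period changes $z$ by a bounded amount, so $|z|\le2t^{3/5}$ at the stopping state if $t_*$ is large. If $t\le t_*$, then $G\le C$ and the claim holds.

Otherwise $|z|>t^{3/5}$. Apply Lemma 3(3) in every remaining period with the constant multipliers $\theta_i=z_i/t$, which are at most $\theta_0$ in absolute value. The remaining sum of $y_i-x$ has conditional expectation $z_i-\mathbb E\lambda_i^{\rm end}$, and $r_i'(x)/s_{\min}\ge\theta_i$. Hence
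$$Q\ge\sum_i\Big[\theta_iz_i-t\big(\theta_i^2/2+C|\theta_i|^3\big)\Big]\ge\frac{|z|^2}{2t}-C .$$
Moreover,
$$\frac{|z|^2}{2t}-\frac{|z|^2}{2T}\ge\frac{t^{1/10}}4\ge\Gamma\log t-C .$$
Since $g\ge0$, the claim follows.

Summing Step 2 up to the bounded stopping time and applying Step 3 gives
$$\frac{\Phi-\text{Revenue}}{s_{\min}}\ge G(\lambda,K)-C .$$
At the initial state, $z=0$ and $g$ is a constant depending only on $L$ and $\omega$. So $G(\lambda,K)\ge\Gamma\log K-C$. ∎

#### The loss of DROP

**Proof of Theorem 3.** Let $n_0=\lfloor N/2\rfloor$. Write $\mu(n)$ for the state of DROP with $n$ guests left, and let $k(n)=\mu_{L-1}(n)-\mu_L(n)$ be the number of vacancies in tier $L-1$. For $n>n_0$ we have $\mu_i(n)/n\le2x<\pi_i$, so the caps are inactive. Then
$$\mathbb E[k(n-1)-k(n)\mid\text{past}]=-\frac{k(n)}n+\frac{\mu_L(n)}n\mathbf 1_{\{k(n)=0\}}\le2x\,\mathbf 1_{\{k(n)=0\}} .$$
Since $k(N)=0$, summing gives $\mathbb Ek(n_0)\le2x\sum_{n>n_0}\mathbb P(k(n)=0)$. Each period with $k(n)=0$ contributes $B_{L-1}(0)\ge cxs_{L-1}$ to (6). Therefore
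$$\Phi-D\ge c\,s_{L-1}\,\mathbb Ek(n_0).$$

It remains to show that $\mathbb Ek(n_0)\ge c\sqrt K$. Run a counter $\tilde\mu$ from $K$ on the same guests. It decreases whenever a class-$(L-1)$ guest would accept the price corresponding to $y=\tilde\mu/n$, whether or not a room is vacant. When $\tilde\mu=\mu_{L-1}$, every real sale in tier $L-1$ also lowers the counter. So $\tilde\mu\le\mu_{L-1}$ in all these periods.

The pair $(\tilde\mu,\mu_L)$ evolves like the remaining counts of two colours in an urn of $N$ balls, $K$ of each of these colours, drawn without replacement. Thus $X=\tilde\mu(n_0)-\mu_L(n_0)$ is symmetric, and
$$\mathbb EX^2=2x\,\frac{n_0(N-n_0)}{N-1}\ge\frac K2 .$$
Hoeffding's comparison gives $\mathbb EX^4\le2xn_0+3(2xn_0)^2\le4K^2$. By Hölder's inequality,
$$\mathbb Ek(n_0)\ge\mathbb E\max(X,0)=\tfrac12\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{2(\mathbb EX^4)^{1/2}}\ge c\sqrt K .$$
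This proves the first claim of the theorem. The second follows from it and Theorem 2. ∎
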